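\documentclass[pre,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\tr}{\textup{Tr}\,}
\newcommand{\re}{\textup{Re}\,}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stability, balance and transient amplification from local inhibitory plasticity in linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strongly coupled neural network can be stable and still amplify its inputs if inhibition is finely tuned to excitation. The standard way to obtain this tuning is a nonlocal optimization. We prove that a local plasticity rule achieves it in linear noise-driven networks whose inhibitory weights are all plastic and unconstrained. Each weight changes in proportion to the presynaptic activity and the postsynaptic net current. From every stable initial state, the noise-averaged rule converges exponentially to a unique balanced network, in which the inhibitory neurons form a Kalman filter of the excitatory ones. If a global homeostatic leak is added, initially large and vanishing in the limit, convergence holds from arbitrary initial weights, for every excitatory matrix that can be stabilized at all. It also holds along a single noisy trajectory, with probability tending to one as a decaying learning rate is lowered. We then take $N\to\infty$ with a fixed inhibitory fraction and Gaussian excitatory weights whose mean is $m$ standard deviations, $1\le m\le N^{1/4}$. At sufficiently strong coupling the learned network amplifies all but a vanishing fraction of perturbations. If $m$ exceeds a large multiple of $\sqrt{\log N}$, every learned weight obeys Dale's principle with high probability.
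\end{abstract}

\maketitle

\section{Introduction}

A stable network with a non-normal coupling matrix can respond to a brief input with a large excursion before it returns to rest. This effect has been used to explain amplification in sensory cortex~\cite{MurphyMiller}, the generation of movements~\cite{HVG} and population coding~\cite{Bondanelli}. It requires strong couplings, and strong random couplings make a network unstable. Hennequin, Vogels and Gerstner~\cite{HVG} resolved the conflict by keeping excitation strong and random and optimizing the inhibitory weights for stability. Every step of their optimization uses the whole coupling matrix. Later constructions of amplifying networks are also global~\cite{Christodoulou,Ferguson}.

Tarnowski~\cite{Tarnowski} argued that transients can matter in neuroscience only if some biologically plausible mechanism tunes the couplings or selects the inputs. He showed that in the model of Rajan and Abbott~\cite{RajanAbbott} the average trajectory is amplified when the mean weights are large. In that model the balance of excitation and inhibition is imposed by hand and concerns a single activity pattern. The random part of the couplings must still be too weak to cause an instability. The question of how a strongly coupled network could tune itself was left open.

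We answer this question for linear networks with fully plastic inhibition. The mechanism is a rule by which each inhibitory synapse tries to cancel the net current into its target. Rules of this kind are not new. Inhibitory plasticity is known to establish balance~\cite{Vogels} and to stabilize model circuits~\cite{Festa}. The closest forms to ours are the voltage-based rule of Ref.~\cite{Brendel} and the rule of Ref.~\cite{Asabuki}, in which inhibition learns to predict excitation. Our contribution is a proof of global convergence for arbitrary recurrent excitation, however strong or non-normal, together with a description of the limit.

The difficulty is that a synapse ignores the effect of its own change on the activity of the network, so the rule does not follow the gradient of the mean squared current. Classical convergence theorems for such schemes assume a positive-real transfer function~\cite{Ljung}. Global convergence is known for a Hebbian/anti-Hebbian network that extracts principal subspaces~\cite{Lipshutz}, and for gradient methods in linear control and filtering~\cite{Fazel,Bu,Talebi,Belabbas}, which are nonlocal. Local rules that learn a Kalman filter have been proposed for circuits designed for that purpose~\cite{Linsker,Friedrich}. None of these results covers the present problem. We borrow from Refs.~\cite{Kleinman,Fazel,Bu} the strategy of comparing with a Riccati solution and bounding the excess cost by the size of the update. The step that makes it work for a local rule is the identity~\eqref{eq:monotone} below, which to our knowledge is new.

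\subsection{Setting}

The network has $n$ excitatory and $k$ inhibitory neurons, with $N=n+k$. The deviation $\bm x=(\bm x_E,\bm x_I)$ of the activity from its baseline obeys
\begin{equation}
d\bm x=J\bm x\,dt+\sqrt2\,d\bm\beta,\qquad J=W-\mu, \label{eq:dynamics}
\end{equation}
where $\mu>0$ is the leak and $\bm\beta$ is a standard Brownian motion. Scalars stand for multiples of the identity. Let $Q$ and $P$ be the first $n$ and the last $k$ columns of the identity matrix. The excitatory and inhibitory weights are
\begin{equation}
W_E=WQ=\begin{pmatrix}A\\B\end{pmatrix},\qquad W_I=WP .
\end{equation}
The block $A$ couples the excitatory neurons to each other, and $B$ carries their output to the inhibitory neurons. The matrix $W_E$ is fixed, and all entries of $W_I$ are plastic.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $Y\le Z$ means that $Z-Y$ is positive semidefinite. The network is stable if all eigenvalues of $J$ have negative real parts. In that case
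\begin{equation}
\cL_J(Y)=\int_0^\infty e^{Jt}Ye^{J^Tt}dt
\end{equation}
is the unique solution $Z$ of $JZ+ZJ^T+Y=0$, and the stationary covariance of $\bm x$ is $C=2\cL_J(1)$. The net recurrent current is $\bm h=W\bm x$. Its covariance, its total variance and its covariance with the inhibitory activity are
\begin{equation}
\Gamma=WCW^T,\qquad V=\tr\Gamma,\qquad G=WCP .
\end{equation}
We call a stable network \emph{balanced} if $G=0$. This means that the inhibitory current into each neuron cancels all of the excitatory current that can be linearly predicted from $\bm x_I$.

As in Ref.~\cite{Tarnowski}, amplification is measured by the squared norm $\|e^{Jt}\bm y_0\|^2$ of the response to a pulse $\bm y_0$ drawn uniformly from the unit sphere. Its mean is $S(t)=\frac1N\tr e^{Jt}e^{J^Tt}$.

\subsection{Plasticity rule}

The weight from an inhibitory neuron $j$ to any neuron $i$ changes according to
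\begin{equation}
\frac{dW_{ij}}{dt}=-\eta(t)\,h_i\,x_j . \label{eq:rule}
\end{equation}
The synapse thus becomes more inhibitory when it is active while its target receives net excitation. For a small learning rate $\eta$ we use the slow time $\tau=\int_0^t\eta$, with derivatives denoted by a prime. The averaged rule is
\begin{equation}
W_I'=-G . \label{eq:flow}
\end{equation}

An unstable network has no stationary state to average over. To allow arbitrary initial weights, we let the leak start above its baseline value $\mu_0>0$ and relax under a homeostatic control,
\begin{equation}
\frac{d\mu}{dt}=\gamma\,\eta(t)\,(\mu-\mu_0)\left(\|\bm h\|^2-R\right). \label{eq:leak}
\end{equation}
Here $\gamma>0$ is a rate and $R$ is a threshold for the total current. The averaged form is
\begin{equation}
\mu'=\gamma(\mu-\mu_0)(V-R). \label{eq:leakflow}
\end{equation}
The leak is the only global variable in the model. If $\mu(0)=\mu_0$, it stays constant and only the local rule acts.

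\subsection{Random excitatory weights}\label{sec:ensemble}

Our convergence results hold for deterministic $W_E$. To describe a typical learned network we take the excitatory weights as in the Rajan--Abbott model, with no constraint on the row sums. We fix the inhibitory fraction $\alpha\in(0,1)$ and put $k=\lfloor\alpha N\rfloor$. The entries of $W_E$ are independent Gaussians with mean $m/\sqrt N$ and variance $1/N$, where $m$ may depend on $N$ and $1\le m\le N^{1/4}$. In these units strong coupling means small $\mu$. A large Rajan--Abbott network is unstable for every $\mu<1$.

\section{Results}

There is one obvious obstruction to stability. If $A\bm y=\lambda\bm y$ and $B\bm y=0$, then $(\bm y,0)$ is an eigenvector of $W$ for every choice of $W_I$. A necessary condition is therefore
\begin{equation}
B\bm y\neq0\quad\text{for every eigenvector $\bm y\in\mathbb C^n$ of $A$ with eigenvalue satisfying }\re\lambda\ge\mu . \tag{S}\label{eq:S}
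\end{equation}
It holds for generic $W_E$ as soon as $k\ge1$. Under~\eqref{eq:S} the Riccati equation of Kalman and Bucy~\cite{KalmanBucy},
\begin{equation}
(A-\mu)\Sigma+\Sigma(A-\mu)^T+2-\tfrac12\Sigma B^TB\Sigma=0, \label{eq:riccati}
\end{equation}
has a unique positive definite solution $\Sigma$. We define
\begin{equation}
L=\tfrac12\Sigma B^T,\qquad F=A-\mu-LB,\qquad T=\begin{pmatrix}1&-L\end{pmatrix},\qquad U=\begin{pmatrix}L\\1\end{pmatrix}.
\end{equation}
All eigenvalues of $F$ have negative real parts. These facts are standard~\cite{LancasterRodman}.

\begin{theorem}\label{thm:balance}
Fix $W_E$ and $\mu>0$. Some choice of $W_I$ makes the network stable if and only if~\eqref{eq:S} holds. In that case there is exactly one balanced network,
\begin{equation}
W^*=W_ET,\qquad\text{that is,}\qquad W_I^*=-\tfrac12W_E\Sigma B^T .
\end{equation}
Its current covariance is $\Gamma^*=W_E\Sigma W_E^T$, and $\Gamma\ge\Gamma^*$ for every stabilizing $W_I$. In the stationary state of $W^*$ the inhibitory neurons are independent Ornstein--Uhlenbeck processes, and $L\bm x_I(t)$ is the conditional mean of $\bm x_E(t)$ given $\bm x_I(s)$, $s\le t$.
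\end{theorem}

The balanced network thus minimizes the variance of the net current into every neuron at once. It has the structure of an observer in control theory~\cite{Luenberger}. We write $V^*=\tr\Gamma^*$, and $W^*(\mu)$, $V^*(\mu)$ when the leak varies. The next two theorems are our main result.

\begin{theorem}\label{thm:flow}
Fix $W_E$ and $\mu>0$, and start the averaged rule~\eqref{eq:flow} from any stable network. The solution exists and is stable for all $\tau\ge0$, and
\begin{equation}
\Gamma'=-GG^T-2\mu\,\cL_J(GG^T)\le0 . \label{eq:monotone}
\end{equation}
Moreover,
\begin{equation}
\|W(\tau)-W^*\|_F\le Ke^{-c\tau}\|W(0)-W^*\|_F ,
\end{equation}
where $K,c>0$ depend only on $\mu$ and on an upper bound for $\|\Gamma(0)\|$.
\end{theorem}

By~\eqref{eq:monotone}, the variance of the net current into each neuron, and of every linear combination of these currents, never increases during learning. No assumption is made on the strength or the non-normality of the couplings.

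\begin{theorem}\label{thm:global}
Suppose that~\eqref{eq:S} holds at the baseline leak $\mu_0$, and let $\gamma>0$ and $R>V^*(\mu_0)$. Take any $W_I(0)$ and any $\mu(0)\ge\mu_0$ large enough to make $W(0)-\mu(0)$ stable.

(a) The solution of the averaged equations~\eqref{eq:flow} and~\eqref{eq:leakflow} stays stable, and $W\to W^*(\mu_0)$, $\mu\to\mu_0$.

(b) Fix $\bm x(0)$ and $\nu\in(\frac12,1]$, and let $\eta(t)=(t_0+t)^{-\nu}$. For the stochastic system~\eqref{eq:dynamics}, \eqref{eq:rule}, \eqref{eq:leak}, the probability that $W(t)\to W^*(\mu_0)$ and $\mu(t)\to\mu_0$ as $t\to\infty$ tends to one as $t_0\to\infty$.
\end{theorem}

Whenever stabilizing inhibitory weights exist, the network can therefore find such weights from its own spontaneous activity. The extra leak is needed only during learning.

The rule does not constrain the signs of the weights. For random excitation it nevertheless produces the correct ones.

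\begin{theorem}\label{thm:dale}
Consider the ensemble of Sec.~\ref{sec:ensemble}. There is a constant $M=M(\alpha)$ such that, for $M\sqrt{\log N}\le m\le N^{1/4}$, the following holds with probability tending to one as $N\to\infty$.

(a) All entries of $W_E$ are positive. For every $\mu>0$, condition~\eqref{eq:S} holds and all entries of $W_I^*(\mu)$ are negative.

(b) Let $\mu_0>0$ and $R>V^*(\mu_0)$, and start the averaged equations~\eqref{eq:flow} and~\eqref{eq:leakflow} from $W_I=0$. If $\mu(0)$ is large enough and then $\gamma$ is small enough, both depending on $W_E$, $\mu_0$ and $R$, then all entries of $W_I(\tau)$ are negative for all $\tau>0$.
\end{theorem}

A mean of order $\sqrt{\log N}$ is already needed to make all the Gaussian excitatory weights positive. In the situation of part (b), a rule that clips the weights at zero follows exactly the same trajectory.

Finally, the learned network amplifies typical perturbations when the coupling is strong.

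\begin{theorem}\label{thm:amplification}
Consider the ensemble of Sec.~\ref{sec:ensemble}. There are constants $\mu_c,\delta,c,K>0$, depending only on $\alpha$, such that for each fixed $\mu\in(0,\mu_c]$ the following holds with probability tending to one as $N\to\infty$. Condition~\eqref{eq:S} is satisfied, and for $J=W^*-\mu$ and all $t\ge0$,
\begin{equation}
\left\|e^{Jt}e^{J^Tt}-e^{-2\mu t}UU^T\right\|\le K\left(\mu+e^{-ct}\right),\qquad \frac1N\tr UU^T\ge1+3\delta . \label{eq:plateau}
\end{equation}
At the time $t_\mu=c^{-1}\log(1/\mu)$ we have $S(t_\mu)\ge1+2\delta$, and $\|e^{Jt_\mu}\bm y_0\|^2\ge1+\delta$ for all but a fraction $K/N$ of unit vectors $\bm y_0$. On a subspace of dimension at least $\delta N$ the squared norm is at least doubled.
\end{theorem}

\section{Discussion}

The fine-tuning of inhibition does not require an optimizer with access to the whole network. In a linear network it follows from the attempt of each synapse to cancel the current into its own target. The rule contains no reference to eigenvalues or to amplification.

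The learned state extends the balance condition of Rajan and Abbott. Their coupling matrix annihilates one pattern, the uniform one. The learned matrix satisfies $W^*U=0$, so it annihilates $k$ independent patterns, one for each inhibitory neuron. By~\eqref{eq:plateau}, a pulse is carried into the span of these patterns on the fast time scale of the couplings and then decays on the slow time scale $1/\mu$. The statistics of the response differ accordingly. In the Rajan--Abbott model the variance of the squared norm remains of order one, and the mean is raised by the tail of the distribution~\cite{Tarnowski}. In the learned network the variance is $O(1/N)$, and almost every perturbation is amplified.

The results have several limitations. The dynamics is linear. Every inhibitory neuron has a plastic connection to every neuron, whereas the optimization of Ref.~\cite{HVG} maintains sparsity. The plastic entries include the diagonal ones, which need not be small and are best read as adaptive leaks of the inhibitory cells. Dale's principle is proved only for the ensemble of Theorem~\ref{thm:dale}. We do not estimate how $t_0$ in Theorem~\ref{thm:global} grows with $N$, and we do not compute the best constants $\delta$ and $\mu_c$. The proof of~\eqref{eq:monotone} uses the fact that the update has $W$ as a left factor. A sparsity mask destroys this property, so convergence with sparse inhibition remains open.

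\section{Methods}

Throughout, $K$ and $c$ denote positive constants that may change from line to line.

\subsection{The balanced network}

We use two equivalent forms of~\eqref{eq:riccati},
\begin{equation}
2LL^T=2+(A-\mu)\Sigma+\Sigma(A-\mu)^T,\qquad F\Sigma+\Sigma F^T+2TT^T=0 . \label{eq:forms}
\end{equation}
Since $F$ is stable, the implicit function theorem shows that $\Sigma$ is a smooth function of $W_E$ and $\mu$, with differential
\begin{equation}
d\Sigma=\cL_F\left(T\,dW_E\,\Sigma+\Sigma\,dW_E^T\,T^T-2\Sigma\,d\mu\right). \label{eq:dSigma}
\end{equation}

The matrix $JQ$ has blocks $A-\mu$ and $B$ and does not involve $W_I$. Block multiplication and~\eqref{eq:forms} give, for every $W_I$,
\begin{equation}
JQ\Sigma Q^T+Q\Sigma Q^TJ^T+2=2UU^T .
\end{equation}
Put $\Delta=W_I-W_I^*$, so that $WU=W_EL+W_I=\Delta$. Since $W$ commutes with $e^{Jt}$, every stable network satisfies
\begin{equation}
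C=Q\Sigma Q^T+2\cL_J(UU^T),\qquad \Gamma=W_E\Sigma W_E^T+2\cL_J(\Delta\Delta^T). \label{eq:excess}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
The necessity of~\eqref{eq:S} was shown above. Assume~\eqref{eq:S}. The nonzero eigenvalues of $W^*=W_ET$ are eigenvalues of $TW_E=F+\mu$, so $J=W^*-\mu$ is stable. From $W^*U=0$ we get $e^{Jt}U=e^{-\mu t}U$. By~\eqref{eq:excess} the covariance of this network is
\begin{equation}
C^*=Q\Sigma Q^T+\mu^{-1}UU^T . \label{eq:Cstar}
\end{equation}
Hence $C^*P=U/\mu$ and $G=0$. The statements about $\Gamma$ follow from~\eqref{eq:excess}.

For $t\ge0$ the covariance of $\bm x(t)$ with $\bm x_I(0)$ is $e^{Jt}C^*P=e^{-\mu t}U/\mu$. Multiplying by $P^T$ gives $e^{-\mu t}/\mu$, the covariance of independent Ornstein--Uhlenbeck processes. Multiplying by $T$ gives zero, so the Gaussian vector $\bm x_E(t)-L\bm x_I(t)$ is independent of the past of $\bm x_I$. Uniqueness follows from Lemma~\ref{lem:bounds} below, by which $G=0$ implies $\Delta=0$.
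\end{proof}

\subsection{Convergence at a fixed leak}

\begin{lemma}\label{lem:bounds}
Consider a stable network with $\mu\in[\mu_0,\mu_1]$ and $\|\Gamma\|\le g$. With constants depending only on $\mu_0$, $\mu_1$ and $g$,
\begin{gather}
\|W\|,\ \|C\|,\ \|C^{-1}\|\le K,\qquad \|e^{Jt}\|\le Ke^{-ct}, \label{eq:apriori}\\
c\|\Delta\|_F^2\le V-V^*\le K\|\Delta\|_F^2,\qquad \|\Delta\|_F\le K\|G\|_F . \label{eq:domination}
\end{gather}
In particular, these pairs $(W_I,\mu)$ form a compact set of stable networks.
\end{lemma}

\begin{proof}
The inequality $JCJ^T\ge0$ reads $WC+CW^T\le\mu C+\Gamma/\mu$. Together with $2\mu C=2+WC+CW^T$ it gives $C\le2/\mu+\Gamma/\mu^2$. From $J\Gamma+\Gamma J^T+2WW^T=0$ we get $\|W\|^2\le(\|W\|+\mu)g$, and so $\|W\|\le g+\mu$. Evaluating $JC+CJ^T=-2$ on the lowest eigenvector of $C$ gives $\|C^{-1}\|\le\|J\|$. Along $\dot{\bm p}=J^T\bm p$ the form $\bm p^TC\bm p$ has derivative $-2\|\bm p\|^2$, which gives the bound on $e^{Jt}$. This bound passes to limits, and compactness follows. By~\eqref{eq:excess},
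\begin{equation}
V-V^*=2\int_0^\infty\|e^{Jt}\Delta\|_F^2\,dt ,
\end{equation}
which lies between $\|\Delta\|_F^2/\|J\|$ and $K\|\Delta\|_F^2$.

It remains to bound $\Delta$ by $G$. Since $\Gamma^*\le\Gamma$, the bounds~\eqref{eq:apriori} also hold for $W^*$. We have $\Sigma=TC^*T^T$, $TT^T\ge1$ and $Q\Sigma Q^T\le C^*$, so $\Sigma$ and $\Sigma^{-1}$ are bounded. Now regress $\bm x_E$ on $\bm x_I$ in the given network, and put
\begin{equation}
C_I=P^TCP,\qquad \tilde L=Q^TCP\,C_I^{-1},\qquad \tilde T=\begin{pmatrix}1&-\tilde L\end{pmatrix},\qquad \tilde\Sigma=\tilde TC\tilde T^T .
\end{equation}
Then $\|\tilde T\|\le K$, $\tilde TCP=0$ and $C\tilde T^T=Q\tilde\Sigma$. Multiply $JC+CJ^T+2=0$ by $\tilde T$ on the left and by $P$ or $\tilde T^T$ on the right. This gives
\begin{equation}
2\tilde L=\tilde\Sigma B^T+\tilde TG,\qquad
(A-\mu-\tilde LB)\tilde\Sigma+\tilde\Sigma(A-\mu-\tilde LB)^T+2+2\tilde L\tilde L^T=0 . \label{eq:regression}
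\end{equation}
Substitute the first equation into the second and subtract~\eqref{eq:riccati}. For $D=\tilde\Sigma-\Sigma$ the result is
\begin{equation}
FD+DF^T=\tfrac12DB^TBD-\tfrac12\tilde TGG^T\tilde T^T . \label{eq:D}
\end{equation}
By~\eqref{eq:excess}, $D=2\tilde T\cL_J(UU^T)\tilde T^T\ge0$. By~\eqref{eq:forms}, $\Sigma^{-1}F+F^T\Sigma^{-1}\le0$. If we multiply~\eqref{eq:D} by $\Sigma^{-1}$ and take the trace, the left side is therefore nonpositive, and
\begin{equation}
\|\Sigma^{-1/2}DB^T\|_F\le\|\Sigma^{-1/2}\tilde TG\|_F .
\end{equation}
Since $2(\tilde L-L)=DB^T+\tilde TG$, we obtain $\|\tilde L-L\|_F\le K\|G\|_F$. Finally $G=(W_E\tilde L+W_I)C_I$, so $\Delta=GC_I^{-1}-W_E(\tilde L-L)$. This proves the last inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The rule reads $W'=-WCPP^T$. Put $Y=CPP^TC$. Differentiating $JC+CJ^T+2=0$ and using $W=J+\mu$, we find
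\begin{equation}
JC'+C'J^T=WY+YW^T=JY+YJ^T+2\mu Y .
\end{equation}
Hence $C'=Y-2\mu\cL_J(Y)$, and
\begin{equation}
\Gamma'=-2WYW^T+WC'W^T=-WYW^T-2\mu\cL_J(WYW^T).
\end{equation}
Since $WYW^T=GG^T$, this is~\eqref{eq:monotone}. The solution therefore stays in the compact set of Lemma~\ref{lem:bounds} with $g=\|\Gamma(0)\|$, and it exists for all $\tau$. Taking the trace gives $V'\le-\|G\|_F^2\le-c(V-V^*)$. The exponential bound follows from~\eqref{eq:domination}.
\end{proof}

\subsection{Arbitrary initial weights}

\begin{proof}[Proof of Theorem~\ref{thm:global}(a)]
At fixed weights, $\partial_\mu\Gamma=-2\cL_J(\Gamma)\le0$. Since $V^*(\mu)$ is the minimum of $V$ over stabilizing weights, it follows that $V^*(\mu)\le V^*(\mu_0)<R$ for $\mu\ge\mu_0$. Along the averaged equations we have $\mu\ge\mu_0$ and
\begin{equation}
V'\le-\|G\|_F^2-2\mu'\,\tr\cL_J(\Gamma). \label{eq:Vprime}
\end{equation}
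Where $V>R$, we have $\mu'\ge0$ and $V'\le0$. Thus $V\le g:=\max(V(0),R)$ at all times, and $V>R$ can hold only on an initial interval.

On that interval we use $2\tr\cL_J(\Gamma)\ge V/\|J\|\ge V/(g+2\mu)$. It gives $(\log V)'\le-\mu'/(g+2\mu)$, and hence
\begin{equation}
g+2\mu\le\left(g+2\mu(0)\right)(g/R)^2 .
\end{equation}
After that interval $\mu$ is nonincreasing. So $\mu$ is bounded, Lemma~\ref{lem:bounds} applies along the whole solution, and the solution is global. While $V>R$ we have $V'\le-c(R-V^*(\mu_0))$, so the initial interval is finite. It follows that $|\mu'|$ is integrable. By~\eqref{eq:Vprime} and Lemma~\ref{lem:bounds},
\begin{equation}
\left(V-V^*(\mu)\right)'\le-c\left(V-V^*(\mu)\right)+K|\mu'| , \label{eq:tracking}
\end{equation}
so $V-V^*(\mu)\to0$. Then $\limsup V<R$, and~\eqref{eq:leakflow} gives $\mu\to\mu_0$. By~\eqref{eq:domination}, $W\to W^*(\mu_0)$.
\end{proof}

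Write $\theta=(W_I,\mu)$, let $\theta^*$ be the limit, and let $\mathcal D$ be the set of stable pairs with $\mu\ge\mu_0$. For a solution that starts near $\theta^*$ we have $V\le R$ and $\int|\mu'|\le\mu(0)-\mu_0$. By~\eqref{eq:tracking} it stays near $\theta^*$. Thus $\theta^*$ is asymptotically stable, and it attracts compact subsets of $\mathcal D$ uniformly.

\subsection{Learning along a single trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:global}(b)]
We use the Poisson equation method of stochastic approximation~\cite{BMP}. Equations~\eqref{eq:rule} and~\eqref{eq:leak} have the form $\dot\theta=\eta H(\theta,\bm x)$ and preserve $\mu\ge\mu_0$. Each component of $H$ is a quadratic form $\bm x^TY(\theta)\bm x$ plus a function of $\theta$. Let $\bar H(\theta)$ be the stationary average of $H$, which is the averaged vector field. Let $\phi(\theta,\bm x)$ have the components $\bm x^T\cL_{J^T}(Y)\bm x$. The generator of~\eqref{eq:dynamics} at fixed $\theta$ maps $\phi$ to $\bar H-H$. It\^o's formula gives
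\begin{equation}
\Xi(t):=\int_0^t\eta(H-\bar H)\,ds=-\big[\eta\phi\big]_0^t+\int_0^t\left(\dot\eta\,\phi+\eta^2\,\partial_\theta\phi\cdot H\right)ds+\sqrt2\int_0^t\eta\,\nabla_{\bm x}\phi\cdot d\bm\beta . \label{eq:Xi}
\end{equation}

All balls and neighborhoods below are taken within $\mu\ge\mu_0$. Let $\mathcal K_0\subset\mathcal D$ consist of $\theta(0)$ and a closed ball of radius $\rho$ around $\theta^*$. Let $\mathcal K\subset\mathcal D$ be a compact neighborhood of the closure of all averaged orbits that start in $\mathcal K_0$. On $\mathcal K$ the function $\Psi=1+\bm x^T\cL_{J^T}(1)\bm x$ is comparable to $1+\|\bm x\|^2$. Let $\sigma$ be the first time at which $\theta$ leaves $\mathcal K$ or $\eta\Psi$ reaches a small constant $\epsilon_0$. Before $\sigma$, the drift of $\Psi^2$ is at most
\begin{equation}
2\Psi\left(-\|\bm x\|^2+K+K\eta\Psi^2\right)+K\Psi\le K-c\Psi^2 ,
\end{equation}
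provided $\epsilon_0$ is small. The constants do not depend on $t_0$.

It follows that $\mathbb E[\Psi(t)^2;\,t<\sigma]\le K$, and that $\eta^2\Psi^2+K\int_t^\infty\eta^2$, stopped at $\sigma$, is a nonnegative supermartingale. Its initial value tends to zero as $t_0\to\infty$, so $\sup_{t\le\sigma}\eta\Psi\to0$ in probability. On the event $\sigma=\infty$, $\eta\Psi$ converges almost surely as $t\to\infty$, and the limit is zero by Fatou's lemma.

We have $|\phi|\le K\Psi$, $|\nabla_{\bm x}\phi|^2\le K\Psi$ and $|\partial_\theta\phi\cdot H|\le K\Psi^2$. Up to time $\sigma$, the first integral on the right of~\eqref{eq:Xi} therefore has expected total variation at most $K(\eta(0)+\int_0^\infty\eta^2)$. The second has expected quadratic variation at most $K\int_0^\infty\eta^2$. Hence $\sup_{t\le\sigma}|\Xi|\to0$ in probability as $t_0\to\infty$, and $\Xi(t)$ converges almost surely on the event $\sigma=\infty$.

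Choose $\tau_1$ so that the averaged flow for time $\tau_1$ maps $\mathcal K_0$ into the ball of radius $\rho/2$. Suppose that $\sup_{t\le\sigma}\eta\Psi<\epsilon_0$ and that $\sup_{t\le\sigma}|\Xi|$ is small. By Gronwall's inequality, on each successive window of slow time $\tau_1$ the path $\theta$ stays close to the averaged orbit with the same starting point. It remains in the interior of $\mathcal K$ and ends the window in $\mathcal K_0$. Thus $\sigma=\infty$. Since $\Xi$ converges, the Gronwall error on late windows of any fixed length tends to zero. The set $\mathcal K$ is attracted uniformly and $\int_0^\infty\eta=\infty$, so $\theta(t)\to\theta^*$.
\end{proof}

\subsection{Bounds for random excitatory weights}

From now on $N$ is large, and constants depend only on $\alpha$ unless stated otherwise. Let $\bm u\in\mathbb R^N$, $\bm v\in\mathbb R^n$ and $\bm w\in\mathbb R^k$ be the unit vectors with equal positive entries. Put $\kappa=m\sqrt n$, $a=\sqrt{n/N}$ and $b=\sqrt{k/N}$. Then
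\begin{equation}
W_E=X+\kappa\,\bm u\bm v^T,\qquad A=X_E+\kappa a\,\bm v\bm v^T,\qquad B=X_I+\kappa b\,\bm w\bm v^T ,
\end{equation}
where $X$, with blocks $X_E$ and $X_I$, has independent centered Gaussian entries of variance $1/N$. We need bounds that are uniform in the large parameter $\kappa$.

Fix an integer $d$ with $(d-\frac12)\alpha>1$, and put $r=\lfloor n/(d-\frac12)\rfloor<k$. Let $Z_0$ be a fixed $k\times r$ matrix with orthonormal columns orthogonal to $\bm w$. Define
\begin{equation}
A_1=X_E-\frac ab\,\bm v\bm w^TX_I,\qquad B_1=Z_0^TX_I .
\end{equation}

\begin{lemma}\label{lem:observable}
There is $c_0>0$ such that, with probability at least $1-e^{-cN}$,
\begin{equation}
\|X\|\le3\qquad\text{and}\qquad\max_{0\le j<d}\|B_1A_1^j\bm y\|\ge c_0\|\bm y\|\quad\text{for all }\bm y\in\mathbb R^n. \label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
We use the standard net argument for tall matrices~\cite{LPRT}. Take a $p\times q$ Gaussian matrix with entries of variance $1/N$, where $cN\le q\le 3p/4$ and $p\le N$, and add a fixed matrix of bounded norm. The sum maps a given unit vector into the ball of radius $2\epsilon$ with probability at most $(K\epsilon)^p$. Its norm is bounded with probability $1-e^{-cN}$, so a net of $(K/\epsilon)^q$ unit vectors suffices. For a small fixed $\epsilon$, the least singular value is therefore at least $\epsilon$ with probability $1-e^{-cN}$.

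We now reduce $(A_1,B_1)$ to staircase form~\cite{Paige}. Let the columns of $Z_1$ be an orthonormal basis of the row space of $B_1$. Given $Z_1,\dots,Z_j$, let $H_j$ be the orthogonal complement of their columns, and let $M_j$ be the restriction of $Z_j^TA_1$ to $H_j$. For $j\le d-2$ let $Z_{j+1}$ be an orthonormal basis of the row space of $M_j$. Let $Z_d$ be an orthonormal basis of $H_{d-1}$.

The matrix $Z_j$ is determined by $X_I$ and by $Z_i^TX_E$ with $i<j$, and it is orthogonal to those $Z_i$. Given this information, $M_j$ is a Gaussian matrix with independent entries plus a known matrix, which is bounded when $\|X_I\|\le3$. Its size is $r\times(n-jr)$. We have $n-jr\ge3r/2$ for $j\le d-2$, and $n-(d-1)r=r/2+O(1)$. The first paragraph thus applies to $B_1^T$, to $M_j^T$ for $j\le d-2$, and to $M_{d-1}$. With probability $1-e^{-cN}$ we obtain $\|X\|\le3$ and, for all $\bm y$,
\begin{equation}
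\|Z_1^T\bm y\|\le K\|B_1\bm y\|,\qquad \|Z_{j+1}^T\bm y\|\le K\|Z_j^TA_1\bm y\|+K\sum_{i\le j}\|Z_i^T\bm y\| .
\end{equation}
Induction gives $\|Z_j^T\bm y\|\le K\max_{i<j}\|B_1A_1^i\bm y\|$ for $j\le d$, which proves~\eqref{eq:good}.
\end{proof}

Let $\mathcal G$ be the set of matrices $X$ that satisfy~\eqref{eq:good}. Let $\mathcal G'$ be its closed $\rho$-neighborhood in the Frobenius norm. For a small constant $\rho$, the bounds~\eqref{eq:good} hold on $\mathcal G'$ with $4$ and $c_0/2$ in place of $3$ and $c_0$.

\begin{lemma}\label{lem:riccati}
On $\mathcal G'$, condition~\eqref{eq:S} holds for every $\mu>0$. With $s=\bm v^T\Sigma\bm v$,
\begin{equation}
\|\Sigma\|\le\frac K{1+\mu},\qquad\|L\|\le K,\qquad\frac c{\kappa+\mu}\le s\le\|\Sigma\bm v\|\le\frac K{\kappa+\mu}. \label{eq:Sigmabounds}
\end{equation}
If $\mu\le1$, then also $\|e^{Ft}\|\le Ke^{-ct}$ for $t\ge0$.
\end{lemma}

\begin{proof}
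Expand $B_1e^{A_1t}\bm y$ to order $d-1$ in $t$. By~\eqref{eq:good} and the equivalence of norms on polynomials of degree less than $d$, for $t_1\le1$ we have
\begin{equation}
\int_0^{t_1}\|B_1e^{A_1t}\bm y\|^2dt\ge\left(c\,t_1^{2d-1}-Kt_1^{2d+1}\right)\|\bm y\|^2 .
\end{equation}
Fix a small $t_1$. The controllability Gramian of $\dot{\bm p}=A_1^T\bm p+B_1^T\bm\zeta$ is then bounded below. Any unit vector $\bm p(0)$ can be steered to zero at time $t_1$ with bounded $\bm p$ and $\bm\zeta$. Put $\bm q=Z_0\bm\zeta-\frac ab(\bm v^T\bm p)\bm w$. The terms with $\kappa$ cancel in $A^T\bm p+B^T\bm q$, and this expression equals $\dot{\bm p}$. Thus $(A^T,B^T)$ is controllable, which implies~\eqref{eq:S} for every $\mu$.

After multiplication by $e^{-\mu t}$, the pair $(\bm p,\bm q)$ solves $\dot{\bm p}=(A-\mu)^T\bm p+B^T\bm q$. For such a pair, \eqref{eq:forms} gives
\begin{equation}
\frac d{dt}\,\bm p^T\Sigma\bm p=2\|\bm q+L^T\bm p\|^2-2\|\bm p\|^2-2\|\bm q\|^2 .
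\end{equation}
Integration yields $\|\Sigma\|\le K\int_0^{t_1}e^{-2\mu t}dt\le K/(1+\mu)$.

Next, \eqref{eq:forms} gives $\|L\|^2\le K+\kappa\|\Sigma\bm v\|$, while the identity
\begin{equation}
2L=\Sigma X_I^T+\kappa b\,\Sigma\bm v\bm w^T \label{eq:Lsplit}
\end{equation}
gives $\kappa\|\Sigma\bm v\|\le K(1+\|L\|)$. Hence $\|L\|$ and $\kappa\|\Sigma\bm v\|$ are bounded. Together with $\|\Sigma\bm v\|\le\|\Sigma\|$, this proves the upper bounds. Evaluating $F\Sigma+\Sigma F^T\le-2$ on the lowest eigenvector of $\Sigma$ gives $\|\Sigma^{-1}\|\le\|F\|\le K(\kappa+\mu)$, which proves the lower bound on $s$.

Now let $\mu\le1$ and put $\ell=\kappa bs/2$. By~\eqref{eq:Lsplit}, $L^T\bm v=\ell\bm w+O(1/\kappa)$. The first equation of~\eqref{eq:forms}, evaluated on $\bm v$, gives $\ell^2=1+2a\ell/b+O(1/\kappa)$. Since $a^2+b^2=1$, this reads $(b\ell-a)^2=1+O(1/\kappa)$. We have $\ell>0$, and $a$ stays away from $1$, so $b\ell-a=1+O(1/\kappa)$. The bounded vector $\bm z=T\bm u=a\bm v-bL\bm w$ therefore satisfies
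\begin{equation}
\bm v^T\bm z=-1+O(1/\kappa). \label{eq:z}
\end{equation}

Write $F=(X_E-\mu-LX_I)+\kappa\,\bm z\bm v^T$. The first term is bounded. The exponential of the second is
\begin{equation}
e^{\kappa t\bm z\bm v^T}=1+\left(e^{\kappa t\,\bm v^T\bm z}-1\right)\frac{\bm z\bm v^T}{\bm v^T\bm z},
\end{equation}
which is bounded for all $t\ge0$ by~\eqref{eq:z}. Duhamel's formula and Gronwall's inequality give $\|e^{Ft}\|\le K$ for $t\le1$. Along $\dot{\bm p}=F^T\bm p$ the derivative of $\bm p^T\Sigma\bm p$ is at most $-2\|\bm p\|^2\le-c\,\bm p^T\Sigma\bm p$. Hence
\begin{equation}
\|\bm p(t+1)\|^2\le K\int_t^{t+1}\|\bm p\|^2\le K\,\bm p(t)^T\Sigma\bm p(t)\le Ke^{-ct}\|\bm p(0)\|^2 ,
\end{equation}
which is the last claim.
\end{proof}

\subsection{Signs of the learned weights}

\begin{proof}[Proof of Theorem~\ref{thm:dale}]
(a) For large $M$, all entries of $W_E$ are at least $m/(2\sqrt N)$ with probability tending to one. We work on this event and on $\mathcal G$. The self-couplings of the inhibitory neurons are $-\frac12(B\Sigma B^T)_{jj}<0$. For the other entries we use~\eqref{eq:Sigmabounds} to write
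\begin{equation}
W_I^*=-\tfrac12\kappa^2bs\,\bm u\bm w^T+Y,\qquad\|Y\|\le K\left(\|\Sigma\|+\kappa\|\Sigma\bm v\|\right)\le\frac{K\kappa}{\kappa+\mu}. \label{eq:Y}
\end{equation}
Every entry of the first term equals
\begin{equation}
-\frac{\kappa^2s}{2N}\le-\frac{c\,\kappa}{\kappa+\mu}\,\frac m{\sqrt N}. \label{eq:mainterm}
\end{equation}

Let $O_E$ and $O_I$ be independent uniformly random rotations of $\mathbb R^n$ and $\mathbb R^k$ that fix $\bm v$ and $\bm w$, and let $O=\mathrm{diag}(O_E,O_I)$. The map $W_E\mapsto OW_EO_E^T$ preserves the law of $W_E$ and condition~\eqref{eq:S}. It sends $Y$ to $OYO_I^T$. An entry of $OYO_I^T$ is a $2\|Y\|$-Lipschitz function of the rotations in the Frobenius metric. Its mean is at most $\|Y\|/\sqrt{nk}$ in absolute value if the target neuron is excitatory. For two distinct inhibitory neurons it is at most $2\|Y\|/k$, because the projections of their coordinate vectors onto $\bm w^\perp$ have scalar product $-1/k$.

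On a product of special orthogonal groups of dimensions at least $p$, a $1$-Lipschitz function deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c(p-2)\epsilon^2}$, with an absolute constant $c$~\cite{Meckes}. By a union bound, with probability tending to one,
\begin{equation}
|Y_{ij}|\le K\|Y\|\sqrt{\frac{\log N}N}
\end{equation}
for all entries other than self-couplings, and for all $\mu$ in a grid of spacing $N^{-13}$ in $(0,N^{10}]$. For large $M$, \eqref{eq:Y} and~\eqref{eq:mainterm} show that these entries of $W_I^*$ are at most $-cN^{-10}$ on the grid.

Since $2\cL_F(1)\le\Sigma$, equation~\eqref{eq:dSigma} gives $\|\partial_\mu\Sigma\|\le\|\Sigma\|^2$. Hence $\|\partial_\mu W_I^*\|\le K\kappa^2\le N^2$, and the entries are negative on the whole interval $(0,N^{10}]$. For $\mu\ge N^{10}$, \eqref{eq:riccati} and~\eqref{eq:Sigmabounds} give $\|\mu\Sigma-1\|\le K\kappa/\mu$. Thus $-2\mu W_I^*=W_EB^T+O(\kappa^3/\mu)$. The entries of $W_EB^T$ are at least $nm^2/(4N)$, so the claim holds in this range too.

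(b) Here $W_E$ is fixed, and constants may depend on it. First freeze the leak at a large value $\mu=\mu(0)$, and put $\hat W=2\mu W_I$. Uniformly for bounded $\hat W$,
\begin{equation}
C=\frac1\mu+\frac{W+W^T}{2\mu^2}+O(\mu^{-3}),\qquad\text{so}\qquad\mu\hat W'=-\hat W-W_EB^T+O(1/\mu).
\end{equation}
With $\hat W(0)=0$ we obtain $\hat W(\tau)=-(1-e^{-\tau/\mu})\left(W_EB^T+O(1/\mu)\right)$. For large $\mu(0)$ all entries of $W_I$ therefore have negative initial velocity and are negative for all $\tau>0$.

By (a) and~\eqref{eq:domination}, there is $\epsilon>0$ with the following property. If $\mu\in[\mu_0,\mu(0)+1]$ and $V-V^*(\mu)\le3\epsilon$, then $V<R$ and all entries of $W_I$ are negative. By Theorem~\ref{thm:flow}, the frozen solution has $V-V^*<\epsilon$ at some time $\tau_1$. As $\gamma\to0$, the solution with a moving leak converges to the frozen one in $C^1[0,\tau_1]$. For small $\gamma$ its weights are thus negative on $(0,\tau_1]$, and at $\tau_1$ it satisfies $V-V^*(\mu)<2\epsilon$ and $\mu\le\mu(0)+1$. From then on $V\le R$, the leak is nonincreasing, and $|\mu'|\le K\gamma$. By~\eqref{eq:tracking}, $V-V^*(\mu)\le2\epsilon+K\gamma\le3\epsilon$ for all $\tau\ge\tau_1$ if $\gamma$ is small.
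\end{proof}

\subsection{Amplification in the learned network}

\begin{proof}[Proof of Theorem~\ref{thm:amplification}]
We first compute the propagator on $\mathcal G$. Put $F_0=F+\mu=TW_E$. For small $\mu_c$, Lemma~\ref{lem:riccati} gives $\|e^{F_0t}\|\le Ke^{-ct}$, and hence $\|F_0^{-1}\|\le K$. Write
\begin{equation}
Y=W_EF_0^{-1}=XF_0^{-1}+\bm u\bm y^T,\qquad \bm y^T=\kappa\bm v^TF_0^{-1}.
\end{equation}
The identity $TY=1$ reads $\bm z\bm y^T=1-TXF_0^{-1}$. By~\eqref{eq:z} we have $\|\bm z\|\ge\frac12$, so $\bm y$ and $Y$ are bounded. Since $(W^*)^j=YF_0^jT$ for $j\ge1$,
\begin{equation}
e^{W^*t}=\Pi+Ye^{F_0t}T,\qquad\Pi=1-YT .
\end{equation}
Thus $e^{Jt}e^{J^Tt}=e^{-2\mu t}\left(\Pi\Pi^T+O(e^{-ct})\right)$ in operator norm. Integration over $t$ gives $\mu C^*=\Pi\Pi^T+O(\mu)$. On the other hand, \eqref{eq:Cstar} gives $\mu C^*=UU^T+O(\mu)$. This proves the first inequality in~\eqref{eq:plateau}.

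For the second inequality, take the trace of the first equation in~\eqref{eq:forms}. Since $\tr UU^T=k+\|L\|_F^2$ and $s>0$,
\begin{equation}
\frac1N\tr UU^T=1+\frac1N\tr(A-\mu)\Sigma\ge1+\psi-K\mu,\qquad\psi=\frac1N\tr X_E\Sigma . \label{eq:psi}
\end{equation}
It suffices to show that $\psi\ge c$ with probability tending to one, with $c$ independent of $\mu\le1$.

Let $\chi(X)=\max\left(0,1-\mathrm{dist}(X,\mathcal G)/\rho\right)$, which vanishes outside $\mathcal G'$. On $\mathcal G'$, \eqref{eq:dSigma} and Lemma~\ref{lem:riccati} give $\|d\Sigma\|_F\le K\|dX\|_F$. Hence $\chi\psi$ is a $K$-Lipschitz function of $X$. By the Gaussian Poincar\'e inequality its variance is at most $K/N$. Gaussian integration by parts gives
\begin{equation}
\mathbb E[\chi\psi]=\frac1{N^2}\,\mathbb E\Big[\chi\sum_{i,j=1}^n\frac{\partial\Sigma_{ij}}{\partial A_{ij}}\Big]+O(N^{-3/2}),
\end{equation}
where the error comes from the derivative of $\chi$. By~\eqref{eq:dSigma},
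\begin{equation}
\sum_{i,j=1}^n\frac{\partial\Sigma_{ij}}{\partial A_{ij}}=\int_0^\infty\tr\!\left(e^{Ft}\right)\tr\!\left(e^{Ft}\Sigma\right)dt+\int_0^\infty\tr\!\left(e^{2Ft}\Sigma\right)dt . \label{eq:div}
\end{equation}

The second integral is $O(N)$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and put $R_i=(-\lambda_i-F)^{-1}$. The first integral equals $\sum_i\re\tr R_i\Sigma$. By~\eqref{eq:forms} and $\re\lambda_i<0$,
\begin{equation}
R_i\Sigma+\Sigma R_i^\dagger=R_i\left(-2\,\re\lambda_i\,\Sigma+2TT^T\right)R_i^\dagger\ge2R_iR_i^\dagger .
\end{equation}
The inequalities of Schur and Jensen now bound the first integral from below by
\begin{equation}
\sum_i\|R_i\|_F^2\ge\sum_{i,j}\frac1{|\lambda_i+\lambda_j|^2}\ge n^2\Big(\frac2n\sum_i|\lambda_i|\Big)^{-2}.
\end{equation}
By Weyl's inequality, $\sum_i|\lambda_i|$ is at most the sum of the singular values of $F$. That sum is at most $K(n+\kappa)\le KN$, because $F$ is a bounded matrix plus $\kappa\bm z\bm v^T$. Hence~\eqref{eq:div} is at least $cN^2$ on $\mathcal G'$, and $\mathbb E[\chi\psi]\ge c$. Chebyshev's inequality and Lemma~\ref{lem:observable} give $\psi\ge c/2$ with probability tending to one. For small $\mu_c$, \eqref{eq:psi} yields
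\begin{equation}
\|L\|_F^2\ge n+c_1N \label{eq:Llarge}
\end{equation}
with $c_1=c_1(\alpha)>0$. This is the second inequality in~\eqref{eq:plateau}, for any $\delta\le c_1/3$.

At the time $t_\mu$ we have $e^{Jt_\mu}e^{J^Tt_\mu}=UU^T+O(\mu\log(1/\mu))$. The matrix $L$ has at most $n$ nonzero singular values, and they are bounded. By~\eqref{eq:Llarge}, at least $\delta N$ of them have squares above $1+c_1/2$, provided $\delta$ is small. Since $U^TU=1+L^TL$, the matrix $UU^T$ has at least $\delta N$ eigenvalues above $2+c_1/2$. After decreasing $\mu_c$ once more, we obtain the subspace on which the squared norm is doubled, as well as $S(t_\mu)\ge1+2\delta$.

Finally, for a symmetric matrix $Z$ the variance of $\bm y_0^TZ\bm y_0$ over the unit sphere is $\frac2{N+2}\left[\frac1N\tr Z^2-(\frac1N\tr Z)^2\right]$~\cite{Tarnowski}. For the bounded matrix $Z=e^{J^Tt_\mu}e^{Jt_\mu}$ this is at most $K/N$. Chebyshev's inequality gives the remaining claim.
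\end{proof}

\end{document}
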